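# Higher-Order Prediction-Powered Inference and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how short a prediction-powered confidence interval for one regression coefficient can be when there are more features than labels. Let $n$ be the number of labels, $d$ the number of features, and $\eta$ the error rate of the predictor. The results cover smooth, strictly convex regression losses for binary outcomes whose rectifier depends on the parameter, such as the probit and class-weighted logistic losses. With polynomially many unlabeled points and $n\eta\le d^{\gamma}$ for a fixed $\gamma<1$, the optimal width is, up to constants,

$$\max_{l\ge1}\ \min\Big\{\eta^l,\ \sqrt{\eta^l d^{\,l-1}/n^l}\Big\}.$$

In particular, $n=d^\gamma$ labels reduce the error $\eta$ of imputation to $\eta^{\lceil 1/(1-\gamma)\rceil}$ as $d\to\infty$, and no procedure does better. The lower bound holds even with standard Gaussian features and unlimited unlabeled data. A hierarchy of higher-order rectifiers attains it.

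## 1 Introduction

Suppose a researcher wants one coefficient of a probit regression that adjusts for thousands of covariates. Outcomes are expensive to measure, but a classifier predicts them with a small error rate $\eta$, and unlabeled records are plentiful. What can be concluded when there are too few labels to fit the regression?

Fitting the regression to the predictions leaves an error of order $\eta$. Prediction-powered inference, introduced by Angelopoulos, Bates, Fannjiang, Jordan, and Zrnic [1], uses the labels to correct this error. It estimates the *rectifier*, which is the bias that the predictions cause in the gradient of the loss.

The rectifier has one coordinate per feature. For least squares, the authors of [1] observe that a one-dimensional rectifier suffices for one coefficient, while their general method estimates all $d$ coordinates. One might hope that a better method would remove the dependence on $d$ for every convex loss.

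This paper shows that no method can, and finds the best possible dependence. One power of $\eta$ can be gained with a number of labels that does not depend on $d$. The next power requires about $d^{1/2}$ labels, the next $d^{2/3}$, and so on.

### 1.1 General principle

The true coefficient solves "imputed gradient plus rectifier equals zero." For linear and logistic regression, the rectifier is a fixed vector. For other losses it is a function of the parameter, so each correction changes the rectifier and calls for another correction. This suggests three steps.

1. **Expand.** Write the estimand as the imputed estimate plus a series of corrections. The $l$-th has size at most of order $\eta^l$.
2. **Estimate.** Estimate the $l$-th correction without bias by averaging over $l$-tuples of labeled points.
3. **Stop.** Discard the first correction whose standard error exceeds its size, and all later ones.

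The main result is a converse: every correction in the series is an obstacle for all procedures.

### 1.2 Further preliminaries

We observe $n$ labeled pairs $(X_i,Y_i)\in\mathbb R^d\times\{0,1\}$ and $N$ unlabeled feature vectors $\widetilde X_i$, drawn independently from a distribution $\mathbb P$. A fixed predictor $f:\mathbb R^d\to\{0,1\}$ is given. The target is the first coordinate of

$$\theta^*=\arg\min_{\theta\in\mathbb R^d}\ \mathbb E\,L_Y(\theta^\top X).$$

As in [1], no model for $Y$ given $X$ is assumed.

The functions $L_0,L_1$ are smooth, with $L_y''>0$, and each derivative of order two or more is bounded. We set $b=L_1-L_0$ and assume $b'(0)\neq0$. The rectifier of [1] is then

$$\Delta(\theta)=\mathbb E\,\delta_i(\theta),\qquad \delta_i(\theta)=(Y_i-f(X_i))\,b'(\theta^\top X_i)\,X_i .$$

We call the loss *canonical* if $b''\equiv0$, so that the rectifier does not depend on $\theta$, and *noncanonical* otherwise.

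Fix $K\ge1$, $R>0$, and $\alpha\in(0,1/4]$. Let $\mathcal P$ be the set of pairs $(\mathbb P,f)$ for which $\theta^*$ exists, $\|\theta^*\|\le R$, and

$$\mathbb E XX^\top\succeq I,\qquad \|u^\top X\|_{L^p}\le K\sqrt p\,\|u\|\quad(u\in\mathbb R^d,\ p\ge2).\tag{1}$$

For $\eta\in(0,1/2]$, let $\mathcal P(\eta)$ be the subset on which $\mathbb P(Y\ne f(X)\mid X)\le\eta$ almost surely. The *optimal width* is

$$w^*=\inf_{\mathcal C}\ \sup_{\mathcal P(\eta)}\ \mathbb E|\mathcal C|,$$

where $\mathcal C$ ranges over intervals that contain $\theta_1^*$ with probability at least $1-\alpha$ throughout $\mathcal P(\eta)$. Section 4.1 removes the assumption on the predictor.

Constants $c,C,d_0$ depend only on the loss, on $K,R,\alpha$, and on the order $k$ or $l$ under discussion. They may change from line to line.

### 1.3 Warmup: Class-weighted least squares

This subsection is for intuition only. Take $L_y(t)=w_y(y-t)^2/2$ with weights $w_0,w_1>0$, and suppose the unlabeled sample is infinite. Let $\theta^f$ and $H$ be the minimizer and Hessian of the imputed risk. The rectifier is affine in $\theta$, with slope $M=(w_1-w_0)\,\mathbb E[(Y-f(X))XX^\top]$. For small $\eta$,

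$$\theta^*=\theta^f-\sum_{l\ge1}(-H^{-1}M)^{l-1}H^{-1}\Delta(\theta^f).$$

If $w_0=w_1$, only the first term is present, and a coordinate of it is a scalar mean.

Otherwise, the $l$-th term is a product of $l$ expectations, each of order $\eta$. Replacing them by $l$ distinct labeled points creates $l-1$ inner products of size $\sqrt d$. Averaging over tuples leaves noise of order $\sqrt{\eta^ld^{l-1}/n^l}$. We may estimate the term or drop it, so it costs

$$r_l=\min\Big\{\eta^l,\ \sqrt{\eta^ld^{\,l-1}/n^l}\Big\}.\tag{2}$$

### 1.4 Related work

In fixed dimension, the efficiency of prediction-powered inference is studied in [2, 3], among others. High-dimensional versions such as [4] use sparsity. Kania et al. [5] study minimax testing with black-box predictions. To our knowledge, the rate (2) has not been established for prediction-powered inference.

The closest work is that of Kong and Valiant [6], who estimate the noise variance of a linear model with unknown feature covariance. Their U-statistics have standard errors $\sqrt{d^{l-1}/n^l}$, and our warmup is an analogue of their calculation. They also show that accuracy $\varepsilon$ takes about $d^{1-1/\log(1/\varepsilon)}$ samples when the covariance is well conditioned. Verzelen and Gassiat [7] had proved an earlier impossibility result for that problem.

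In both papers the obstacle is the unknown covariance. Unlabeled data remove it, after which about $\sqrt d$ labels suffice. Chen, Liu, and Mukherjee [8] extend the moment approach to coefficients of generalized linear models with Gaussian features. Our lower bound holds when the feature distribution is known exactly. It is also sharp at each order, jointly in $n$, $d$, and $\eta$.

Our estimators follow the idea of higher-order influence functions [9]. The floor $\eta^2$ for $n\ll\sqrt d$ parallels the optimality of first-order debiasing in [10]. The lower bound borrows the chain structure of Nesterov's hard quadratic [11] and the idea that information about a sign decays along a path [12]. The use of transport inequalities to prove contraction of information appears in [13].

## 2 Main theory: Optimal widths

All proofs are in Appendix A.

**The lower bound.** Each cost in (2) must be paid.

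**Theorem 1 (Lower bound).** *Let the loss be noncanonical and fix $l\ge1$. For all $d\ge d_0$, $n\geq 1$, $N\geq 0$, and $\eta\in(0,1/2]$,*

$$w^*\ge c\,r_l .$$

*This remains true if $X$ is known to be standard Gaussian.*

The construction hides $l-1$ random directions in the prediction errors. The errors push the minimizer along the first direction, that displacement pushes it along the second, and the last push falls on $\theta_1^*$. Reversing one link reverses the sign of $\theta_1^*$. We show that information about this sign shrinks by a factor of order $n\eta/d$ or smaller at each hidden direction.

**The upper bound.** There is no further cost, apart from a truncation term and a term that vanishes as $N$ grows.

**Theorem 2 (Upper bound).** *Fix $k\ge1$. If $n\ge k$ and $N\ge d^{k/2+1}$, then*

$$w^*\le C\Big(\max_{l\le k}r_l+\eta^{k+1}+\sqrt{d/N}\Big).$$

**Corollary 1 (Optimal width).** *Let the loss be noncanonical.*

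*(a) Fix $k\geq 1$, and let $d\ge d_0$, $n\ge k$, and $N\ge\max\{d^{k/2+1},d/r_1^2\}$. If $n\eta\le d^{1-1/k}$ or $\eta\le n^{-1/(2k+1)}$, then*

$$c\max_{l\ge1}r_l\le w^*\le C\max_{l\ge1}r_l .$$

*(b) Fix $\gamma\in(0,1)$ and put $k=\lceil1/(1-\gamma)\rceil$. If $n=\lceil d^\gamma\rceil$ and $N\ge d^{k/2+1}$, then for each $\eta\in(0,1/2]$,*

$$c\,\eta^k\le\liminf_{d\to\infty}w^*\le\limsup_{d\to\infty}w^*\le C\eta^k .$$

### 2.1 Algorithms

Let

$$G(\theta)=\frac1N\sum_{i=1}^N L'_{f(\widetilde X_i)}(\theta^\top\widetilde X_i)\,\widetilde X_i$$

be the imputed gradient. Let $\tilde\theta^f$ be its zero and $H=\nabla G(\tilde\theta^f)$.

**Higher-order rectifiers.** For small $s\in\mathbb R^n$, let $\vartheta(s)$ be the zero of $G+\sum_i s_i\delta_i$ near $\tilde\theta^f$. For nonempty $A\subseteq[n]$, let $\vartheta_A$ be its mixed partial derivative at $s=0$, taken once in each $s_i$ with $i\in A$. The chain rule gives

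$$-H\vartheta_A=\sum_{\pi\vdash A,\ |\pi|\ge2}\nabla^{|\pi|}G\,[\vartheta_B:B\in\pi]\ +\ \sum_{i\in A}\ \sum_{\pi\vdash A\setminus\{i\}}\nabla^{|\pi|}\delta_i\,[\vartheta_B:B\in\pi].\tag{3}$$

Here $\pi\vdash A$ ranges over set partitions, the empty set has one empty partition, and all derivatives are evaluated at $\tilde\theta^f$. For example, $\vartheta_{\{i\}}=-H^{-1}\delta_i(\tilde\theta^f)$.

> **Algorithm 1: Higher-order prediction-powered estimation**
>
> **Input:** labeled data, unlabeled features, predictor $f$, maximal order $k$.
>
> 1. Compute $\tilde\theta^f$ and $H$. If $G$ has no zero with invertible $H$, return zeros.
> 2. Compute $\vartheta_A$ from (3) for all $|A|\le k$.
> 3. For $j\in[k]$, let $U_j$ be the average of the first coordinate of $\vartheta_A$ over all $A$ of size $j$.
>
> **Output:** for $j=0,\dots,k$, the estimate $\hat\theta^{(j)}=\tilde\theta^f_1+\sum_{i=1}^jU_i/i!$, clipped to $[-R,R]$.

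Order zero is imputation. Order one is a linearization of the point estimate in [1]. For fixed $k$, steps 2 and 3 take polynomial time.

The guarantee uses a weighted error rate and an error bound for each order:

$$\tau=\sup_{\|u\|\le1}\mathbb E\big[\mathbf 1\{Y\ne f(X)\}(1+|u^\top X|)^{2k+2}\big],\qquad e_j(\tau)=\tau^{j+1}+\sum_{l=1}^j\sqrt{\tau^ld^{\,l-1}/n^l}.$$

**Proposition 1 (Higher-order estimation).** *Fix $k\geq1$, and let $n\ge k$ and $N\ge d^{k/2+1}$. There is a constant $C_0$ such that, for every member of $\mathcal P$, with probability at least $1-\alpha/2$,*

$$|\hat\theta^{(j)}-\theta_1^*|\le C_0\big(e_j(\tau)+\sqrt{d/N}\big)\qquad\text{for all }j=0,\dots,k.$$

The best order is determined by $n\eta$, which bounds the expected number of prediction errors in the labeled sample.

| Range of $n\eta$ | Optimal order | Optimal width, up to constants |
|---|---|---|
| $(0,1]$ | $0$ | $\eta$ |
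| $[1,d^{1/2}]$ | $1$ | $\sqrt{\eta/n}+\eta^2$ |
| $[d^{1/2},d^{2/3}]$ | $2$ | $\sqrt{\eta/n}+\eta\sqrt d/n+\eta^3$ |
| $[d^{1-1/j},d^{1-1/(j+1)}]$ | $j$ | $\sqrt{\eta/n}+\sqrt{\eta^jd^{j-1}/n^j}+\eta^{j+1}$ |

*Table 1: Optimal widths for a noncanonical loss when $N$ is large.*

## 3 Applications

### 3.1 Probit regression

Here $L_1(t)=-\log\Phi(t)$ and $L_0(t)=L_1(-t)$. Up to an additive constant,

$$L_1(t)=t^2/2-\log\int_0^\infty e^{tz-z^2/2}\,dz .$$

The derivatives of the logarithm are the cumulants of $N(t,1)$ conditioned to be positive. That law is 1-strongly log-concave, so each cumulant of order at least two is bounded uniformly in $t$. It is classical that $L_1''>0$. Also $b'(0)=2L_1'(0)\neq0$, and $b''(t)\to-1$ as $t\to\infty$.

The loss is therefore noncanonical. If $\eta>0$ is fixed, however small, $d^{0.99}$ labels do not give a shrinking interval for a probit coefficient.

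### 3.2 Class-weighted logistic regression

Take $L_y(t)=w_y(\log(1+e^t)-yt)$ with $w_0,w_1>0$, as is common for imbalanced outcomes. Then $b'(0)=-(w_0+w_1)/2$ and $b''(0)=(w_1-w_0)/4$. Corollary 1 applies whenever $w_0\ne w_1$.

### 3.3 Comparison with canonical losses

The Gaussian statement in Theorem 1 fails for every canonical loss when $l\ge3$, by the moment argument of [6, 8]. If $b'$ is constant and $X\sim N(0,I)$, Stein's lemma gives

$$-b'\,\mathbb E[XY]=\theta^*\,\mathbb E L_0''(\|\theta^*\|Z),\qquad Z\sim N(0,1).$$

The right side has norm $\mathbb E[ZL_0'(\|\theta^*\|Z)]$, which is strictly increasing in $\|\theta^*\|$. Thus $\theta_1^*$ is a fixed continuous function of the first coordinate and the squared norm of $\mathbb E[XY]$. Both are consistently estimable once $n\gg\sqrt d$.

So, on the same class of Gaussian distributions, a logistic coefficient can be consistently estimated once $n\gg\sqrt d$, while a probit coefficient needs $d^{1-o(1)}$ labels.

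## 4 Extensions

### 4.1 Inference with an arbitrary predictor

The intervals of [1] are valid whatever the quality of the predictor. This property can be kept at a cost logarithmic in $1/\eta$, with a width that depends only on the average error rate.

Let $E$ be the number of labeled points with $Y_i\ne f(X_i)$. For a large enough constant $C_1$, set

$$\bar\eta=\min\{1,(2E+8/\alpha)/n\},\qquad \bar\tau=C_1\bar\eta\log^{k+1}(e/\bar\eta).$$

Let $\hat\jmath$ minimize $e_j(\bar\tau)$ over $0\le j\le k$, and define

$$\mathcal C=\Big[\hat\theta^{(\hat\jmath)}\pm C_0\big(e_{\hat\jmath}(\bar\tau)+\sqrt{d/N}\big)\Big].$$

**Theorem 3 (Arbitrary predictors).** *Fix $k\geq1$, and let $n\ge k$ and $N\ge d^{k/2+1}$. The interval $\mathcal C$ has coverage at least $1-\alpha$ on all of $\mathcal P$. For any $\eta\in[1/n,1]$ with $\mathbb P(Y\ne f(X))\le\eta$,*

$$\mathbb E|\mathcal C|\le C\log^{(k+1)^2}(e/\eta)\Big(\max_{l\le k}r_l+\eta^{k+1}\Big)+C\sqrt{d/N}.$$

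An interval valid on $\mathcal P$ is valid on $\mathcal P(\eta)$. Hence this width is optimal up to the logarithmic factor in the range of Corollary 1.

### 4.2 Remaining questions

The constants depend on the order and have not been optimized, so the intervals establish rates and are not calibrated for practice. The bounds need not match when both $n\eta\ge d^{1-o(1)}$ and $\eta=n^{-o(1)}$, where the order would have to grow. We also do not determine the smallest sufficient $N$, or whether Theorem 3 needs a logarithm.

## Appendix A: Proofs

### A.1 Standard facts

**(F1)** Under (1), $\mathbb E[\min_yL_y''(\theta^\top X)XX^\top]\succeq cI$ for $\|\theta\|\le R$. Indeed, for a large constant $T$ and every unit $u$, Cauchy–Schwarz and Markov's inequality give $\mathbb E[(u^\top X)^2\mathbf 1\{|\theta^\top X|>T\}]\le1/2$. Each $L_y''$ is bounded away from zero on $[-T,T]$.

**(F2)** Suppose a function has Hessian at least $cI$ on a ball of radius $\rho$, and gradient of norm $g<c\rho/2$ at the center. Its boundary values then exceed its central value. It therefore has a unique stationary point in the ball, within $g/c$ of the center.

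**(F3)** A density is *$\kappa$-strongly log-concave* if it is $e^{-\kappa\|x\|^2/2}$ times a log-concave function. Marginals inherit this property [15]. Such a law $\nu$ satisfies Talagrand's inequality $W_2^2(\mu,\nu)\le(2/\kappa)\,\mathrm{KL}(\mu\|\nu)$ for all $\mu$, where $W_2$ is the quadratic Wasserstein distance [14].

**(F4)** An $m\times D$ standard Gaussian matrix has operator norm at most $\sqrt m+2\sqrt D$ with probability at least $1-e^{-D/2}$. For $N\ge d$ i.i.d. sub-Gaussian vectors in $\mathbb R^d$, the empirical second-moment matrix is within $C\sqrt{d/N}$ of its mean in operator norm, with any fixed probability less than one [16, Theorem 5.32, Proposition 5.34, Remark 5.40].

### A.2 Proof of Theorem 1

If $n\eta>d$, then $r_l\le r_1$. We may therefore assume that $l=1$ or $n\eta\le d$.

**Step 1: The construction.** Let $Z\sim N(0,1)$. First choose $\sigma\in(0,R/2]$ and $p(z)=\frac12+p_0\operatorname{sign}(z)$, with $|p_0|\le\frac14$, such that

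$$\mathbb E\big[Z\{L_0'(\sigma Z)+p(Z)b'(\sigma Z)\}\big]=0.\tag{4}$$

This is possible for small $\sigma$. The equation is linear in $p_0$. As $\sigma\to0$, its constant term tends to zero, while the coefficient of $p_0$ tends to $b'(0)\,\mathbb E|Z|\ne0$.

Let $X\sim N(0,I_d)$, and write $x_1,\dots,x_d$ for its coordinates. Define

$$V=2\Phi(|x_3|)-1,\qquad J=\lceil l(2\Phi(|x_4|)-1)\rceil .$$

These are uniform on $[0,1]$ and $[l]$, respectively. The predictor is

$$f(X)=\mathbf 1\Big\{V\le\frac{p(x_2)-\eta/2}{1-\eta}\Big\}.$$

The threshold lies in $[0,1]$ because $\eta\le1/2$.

Among coordinates $5,\dots,d$, choose disjoint blocks $x^{(1)},\dots,x^{(l-1)}$ of size $D=\lfloor d/(2l)\rfloor$. Put $x^{(l)}=x_1$. The unknown parameters are $v_1,\dots,v_{l-1}\in\mathbb R^D$ and $v_l\in\{-1,1\}$. Set

$$s_0=1,\qquad s_j=\sin(v_j^\top x^{(j)})\quad(1\le j\le l),$$

$$\chi_1=\operatorname{sign}b'(\sigma x_2),\qquad \chi_j=\operatorname{sign}b''(\sigma x_2)\quad(2\le j\le l).$$

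To generate $Y$, draw $\xi\sim\mathrm{Bern}(\eta)$ independently of $X$. If $\xi=0$, set $Y=f(X)$. If $\xi=1$, draw

$$Y\sim\mathrm{Bern}\big(\tfrac12+\beta\chi_Js_{J-1}s_J\big),\qquad \beta=\min\Big\{\beta_0,\ c_1\sqrt{d^{1-1/l}/(n\eta)}\Big\}.$$

Here $\beta_0\le1/4$ and $c_1$ are small constants. Then $\mathbb P(Y\ne f(X)\mid X)\le\eta$, and neither $f$ nor the law of $X$ depends on $v$.

Put $\epsilon=\eta\beta/l$, and note that $\epsilon^l\ge c\,r_l$. Call $v$ *regular* if $\|v_j\|\in[1/2,2]$ for all $j$.

**Step 2: The chain moves the coefficient.** We show that there is a sign $\omega$ such that every regular $v$ satisfies

$$\|\theta^*\|\le R,\qquad \omega\,v_l\,\theta_1^*\ge c\,\epsilon^l.\tag{5}$$

The variables $Z_0=x_2$ and $Z_j=v_j^\top x^{(j)}/\|v_j\|$, for $j\in[l]$, are independent standard normals. On the span of the corresponding $l+1$ directions, write $\theta^\top X=S=\sum_{j=0}^lt_jZ_j$. Averaging over $V$, $J$, and $\xi$ shows that the risk there is

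$$F(t)=\mathbb E\Big[L_0(S)+\Big(p(Z_0)+\epsilon\sum_{i=1}^l\chi_is_{i-1}s_i\Big)b(S)\Big].$$

By (4) and $\mathbb EZ_j=0$, its gradient at $t^0=(\sigma,0,\dots,0)$ is $O(\epsilon)$. For small $\beta_0$, (F1) and (F2) give a stationary point $t$ with $\|t-t^0\|\le C\epsilon\le R/2$. This point depends on $v$ only through the norms $\|v_j\|$. By strong convexity, it is continuous in them.

Negating the component of $X$ orthogonal to the span preserves the law of $(X,Y)$. The full gradient at this point therefore lies in the span, and so it vanishes. Hence the point is $\theta^*$, and $\theta_1^*=v_lt_l$.

We use the following identity. Let $Q$ be a function of $(Z_0,\dots,Z_l)$ of at most linear growth that is odd in $Z_i$, and let $g\in\{L_0',b'\}$. Since $\mathbb E[Q\,g(S-t_iZ_i)]=0$,

$$\mathbb E[Q\,g(S)]=t_i\,\mathbb E\Big[QZ_i\int_0^1g'(S-ut_iZ_i)\,du\Big].\tag{6}$$

For $j\in[l]$, stationarity in $t_j$ reads

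$$0=\mathbb E[Z_j\{L_0'(S)+p(Z_0)b'(S)\}]+\epsilon\sum_{i=1}^lT_{ij},\qquad T_{ij}=\mathbb E[Z_j\chi_is_{i-1}s_i\,b'(S)].$$

Let $\kappa_j=\mathbb E[Z_js_j]=\|v_j\|e^{-\|v_j\|^2/2}\ge1/4$. We use (6), the bound $\|t-t^0\|\le C\epsilon$, and the Lipschitz continuity of $b'$ and $b''$ to evaluate each term.

- The first term, and each $T_{ij}$ with $i\notin\{j,j+1\}$, is $O(|t_j|)$, by oddness in $Z_j$.
- For $j<l$, $T_{j+1,j}=O(|t_{j+1}|)$, by oddness in $Z_{j+1}$.
- For $j\ge2$, $T_{jj}=t_{j-1}\big(\kappa_{j-1}\kappa_j\,\mathbb E|b''(\sigma Z)|+O(\epsilon)\big)$, by oddness in $Z_{j-1}$.
- $T_{11}=\kappa_1\,\mathbb E|b'(\sigma Z)|+O(\epsilon)$.

We have $\mathbb E|b'(\sigma Z)|>0$ because $b'(0)\neq0$, and $\mathbb E|b''(\sigma Z)|>0$ because the loss is noncanonical. Put $a_0=1$, $a_j=|t_j|$ for $j\in[l]$, and $a_{l+1}=0$. For small $\beta_0$, we obtain

$$\epsilon\,a_{j-1}\le C(a_j+a_{j+1}),\qquad j\in[l],$$

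where we may take $C\ge1$. Backward induction gives $a_j\le(2C/\epsilon)^{l-j}a_l$. At $j=0$, this says $|t_l|\ge c\epsilon^l$.

Thus $t_l$ is continuous and nonzero on the connected set of regular norms, so it has a constant sign $\omega$. This proves (5). In particular, every regular $v$ gives a member of $\mathcal P(\eta)$.

**Step 3: The chain hides the sign.** Draw $v_j\sim N(0,I_D/D)$ for $j<l$, and draw $v_l$ uniformly, all independently. Reveal the coins $\xi_i$, which can only help the procedure. The unlabeled points and the labeled points with $\xi_i=0$ then carry no information about $v$.

By Markov's inequality, $\sum_i\xi_i\le m:=32n\eta$ with probability at least $31/32$. For the rest of this step, condition on values of $(\xi_i,J_i)_{i\le n}$ that satisfy this bound.

Let $\mathcal D_j$ consist of the labeled pairs with $\xi_i=1$ and $J_i=j$. These datasets are independent given $v$. For $j\ge2$, the law of $\mathcal D_j$ depends only on $(v_{j-1},v_j)$. Call it $P^j_{v_{j-1},v_j}$. It satisfies

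$$P^j_{u,-w}=P^j_{-u,w},\qquad \mathrm{KL}(P^j_{u,w}\,\|\,P^j_{u',w})\le6m\beta^2\|u-u'\|^2.\tag{7}$$

The equality holds because sine is odd. The inequality holds because sine is 1-Lipschitz and $\mathrm{KL}(\mathrm{Bern}(q)\|\mathrm{Bern}(q'))\le6(q-q')^2$ for $q,q'\in[1/4,3/4]$.

Write $\mathcal D_{\le j}=(\mathcal D_1,\dots,\mathcal D_j)$, and define

$$I_j=\mathrm{KL}\big(\mathrm{law}(v_j,\mathcal D_{\le j})\ \big\|\ \mathrm{law}(-v_j,\mathcal D_{\le j})\big),\qquad\Gamma=24m\beta^2 .$$

The prior is symmetric, so conditioning on $v_1$ and using the Bernoulli bound gives $I_1\le\Gamma$. We claim that

$$I_{j+1}\le\Gamma\big(I_j/D+le^{-D/2}\big),\qquad 1\le j<l.\tag{8}$$

Let $\mu_j$ be the posterior of $v_j$ given $\mathcal D_{\le j}$, and let $\bar\mu_j$ be its reflection through the origin. Conditioning on the data gives $I_j=\mathbb E\,\mathrm{KL}(\mu_j\|\bar\mu_j)$.

The variable $v_{j+1}$ is symmetric and independent of $(v_j,\mathcal D_{\le j})$. The chain rule and the equality in (7) give

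$$I_{j+1}=\mathbb E\,\mathrm{KL}\Big(\int P^{j+1}_{u,v_{j+1}}\,\mu_j(du)\ \Big\|\ \int P^{j+1}_{u,v_{j+1}}\,\bar\mu_j(du)\Big).$$

Couple $\mu_j$ and $\bar\mu_j$ optimally. Joint convexity of the divergence and the inequality in (7) yield

$$I_{j+1}\le6m\beta^2\ \mathbb E\,W_2^2(\mu_j,\bar\mu_j).\tag{9}$$

For each of the first $j$ blocks, form the matrix of that block's features in $\mathcal D_{\le j}$. Let $\mathcal E$ be the event that all these matrices have operator norm at most $\sqrt m+2\sqrt D$. By (F4), $P(\mathcal E^c)\le le^{-D/2}$. Here $l\ge2$, so $m\le32d$, and the squared norms are at most $CD$ on $\mathcal E$.

Each point contributes to the log-likelihood a term $\log(\frac12\pm\beta\chi\sin z\sin z')$ or $\log(\frac12\pm\beta\chi\sin z)$. Here $z$ and $z'$ are inner products of its feature blocks with the hidden vectors. The Hessian of such a term in $(z,z')$ has norm at most $C\beta$. On $\mathcal E$, the Hessian of the whole log-likelihood in $(v_1,\dots,v_j)$ therefore has norm at most $C\beta D$. For small $\beta_0$, this is at most $D/2$.

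The prior is $D$-strongly log-concave, so on $\mathcal E$ the joint posterior is $(D/2)$-strongly log-concave. By (F3), so are $\mu_j$ and $\bar\mu_j$, and

$$W_2^2(\mu_j,\bar\mu_j)\le\frac4D\,\mathrm{KL}(\mu_j\|\bar\mu_j)\qquad\text{on }\mathcal E.$$

Off $\mathcal E$, use the coupling $(u,-u)$. The event $\mathcal E$ depends only on features, which are independent of $v_j$, so

$$\mathbb E[\mathbf 1_{\mathcal E^c}W_2^2(\mu_j,\bar\mu_j)]\le4\,\mathbb E[\mathbf 1_{\mathcal E^c}\|v_j\|^2]=4P(\mathcal E^c).$$

Substituting these two bounds into (9) proves (8).

Choose $c_1$ so small that $\Gamma\le2^{-10}D^{1-1/l}$. Iterating (8) gives, for $d\ge d_0$,

$$I_l\le\Gamma^l/D^{l-1}+l^2De^{-D/2}\le2^{-9}.$$

**Step 4: Conclusion.** Let $\mathbb Q_\pm$ be the law of the observed data given $v_l=\pm\omega$, averaged over the other $v_j$. Pinsker's inequality bounds the conditional total variation distance in Step 3 by $1/32$. The law of $(\xi_i,J_i)_{i\le n}$ does not depend on $v$, so $\mathrm{TV}(\mathbb Q_+,\mathbb Q_-)\le1/16$. For $d\ge d_0$, the prior probability that $v$ is not regular is at most $1/16$.

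Let $\mathcal C$ be a valid interval. By (5) and $\alpha\le1/4$,

$$\mathbb Q_+(\sup\mathcal C\ge c\epsilon^l)\ge\tfrac{11}{16},\qquad\mathbb Q_-(\inf\mathcal C\le-c\epsilon^l)\ge\tfrac{11}{16}.$$

Both events occur together with $\mathbb Q_+$-probability at least $5/16$. Discarding the $v$ that are not regular leaves at least $1/4$. Hence some regular $v$ has $\mathbb E|\mathcal C|\ge c\epsilon^l/2$, which is at least a constant times $r_l$. ∎

### A.3 Proof of Proposition 1

Because the estimates are clipped, we may assume that $\tau+\sqrt{d/N}$ is below a small constant. Norms of derivatives are multilinear operator norms.

**Step 1: Derivative bounds.** For unit vectors $u_1,\dots,u_q$ with $q\le2k+2$, Hölder's inequality gives

$$\mathbb E\Big[\mathbf 1\{Y\ne f(X)\}\prod_{a=1}^q(1+|u_a^\top X|)\Big]\le\tau.\tag{10}$$

The function $b'$ grows at most linearly, and its derivatives are bounded. Hence

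$$\|\nabla^q\Delta(\theta)\|\le C\tau\qquad(0\le q\le k+1,\ \|\theta\|\le R+1).\tag{11}$$

With probability at least $1-\alpha/4$, the unlabeled data satisfy

$$\|G(\theta^*)+\Delta(\theta^*)\|\le C\sqrt{d/N},\qquad\nabla G(\theta^*)\succeq cI,\qquad\sup_{\|u\|=1}\frac1N\sum_i|u^\top\widetilde X_i|^{k+2}\le C.\tag{12}$$

The first bound is Chebyshev's inequality, since $\mathbb EG(\theta^*)=-\Delta(\theta^*)$. The second follows from (F1) and (F4).

For the third, fix a unit $u$. By (1), the $i$-th largest of the numbers $|u^\top\widetilde X_1|,\dots,|u^\top\widetilde X_N|$ exceeds $z$ with probability at most $(eN/i)^i(2e^{-cz^2})^i$. Take $z_i^2=C(\log(eN/i)+d/i)$, with $C$ large. A union bound over $i$ and over a $1/2$-net of the sphere of size $5^d$ has failure probability at most $\alpha/12$. On the remaining event, every $u$ in the net satisfies

$$\sum_i|u^\top\widetilde X_i|^{k+2}\le\sum_iz_i^{k+2}\le C(N+d^{k/2+1})\le CN.$$

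A seminorm's supremum on the sphere is at most twice its maximum on the net, which gives the third bound.

From now on, condition on unlabeled data satisfying (12). Hölder's inequality gives $\|\nabla^qG(\theta)\|\le C$ for all $\theta$ and $1\le q\le k+1$.

**Step 2: Bias.** For $t\in[0,1]$, the field $G+t\Delta$ is a gradient. By Step 1, its derivative is at least $cI$ on a ball of constant radius around $\theta^*$, and its norm at $\theta^*$ is at most $C(\tau+\sqrt{d/N})$. By (F2), it has a unique zero $\theta(t)$ in that ball. This zero is smooth in $t$ by the implicit function theorem, and

$$\theta(0)=\tilde\theta^f,\qquad\|\theta(1)-\theta^*\|\le C\sqrt{d/N}.$$

The derivative $\partial_t^j\theta(t)$ is the mixed partial derivative of $\theta(t+s_1+\dots+s_j)$ at $s=0$. It therefore satisfies (3) with $A=[j]$, with $G+t\Delta$ in place of $G$, with every $\delta_i$ replaced by $\Delta$, and with derivatives evaluated at $\theta(t)$. Induction and (11) give $\|\partial_t^j\theta(t)\|\le C\tau^j$ for $1\le j\le k+1$.

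Recursion (3) also shows that $\vartheta_A$ is linear in each $\delta_i$ with $i\in A$. By independence, $\mathbb EU_j=\partial_t^j\theta_1(0)$. Taylor's theorem now gives, for $0\le j\le k$,

$$\Big|\tilde\theta_1^f+\sum_{i=1}^j\frac{\mathbb EU_i}{i!}-\theta_1^*\Big|\le C\big(\tau^{j+1}+\sqrt{d/N}\big).\tag{13}$$

**Step 3: Variance.** Fix $1\le l\le j\le k$. For nonempty $A\subseteq[j]$, let $\psi_A$ be the conditional expectation of $\vartheta_A$ given the first $l$ labeled points. By multilinearity, the $\psi_A$ satisfy (3) with $\delta_i$ replaced by $\Delta$ for $i>l$.

Put $\nu(A)=|A\cap[l]|$. If $\nu(A)=0$, then $\psi_A$ is deterministic and bounded, by Step 2. We prove by induction on $|A|$ that if $\nu(A)\ge1$, then

$$\sup_{\|w\|=1}\mathbb E(w^\top\psi_A)^2\le C\tau^{\nu(A)}d^{\nu(A)-1}.\tag{14}$$

Summing over coordinates then gives $\mathbb E\|\psi_A\|^2\le C(\tau d)^{\nu(A)}$, a bound that also holds when $\nu(A)=0$.

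Since $\|H^{-1}\|\le C$, it suffices to prove (14) for each term on the right of (3). The random factors within a term involve disjoint labeled points, so they are independent. There are two cases.

*The term applies a derivative of $G$ or $\Delta$.* This is a deterministic map of bounded norm, and some block $B_0$ has $\nu(B_0)\ge1$. Given the other blocks, the inner product of the term with $w$ is $z^\top\psi_{B_0}$ for a vector with $\|z\|\le C\prod_{B\ne B_0}\|\psi_B\|$. Its second moment is at most

$$C\tau^{\nu(B_0)}d^{\nu(B_0)-1}\prod_{B\ne B_0}(\tau d)^{\nu(B)}=C\tau^{\nu(A)}d^{\nu(A)-1}.$$

*The term is $\nabla^q\delta_i[\psi_B:B\in\pi]$ with $i\le l$.* Here $0\le q\le k-1$, and the inner product with $w$ is

$$(Y_i-f(X_i))\ b^{(q+1)}(X_i^\top\tilde\theta^f)\ (w^\top X_i)\prod_{B\in\pi}X_i^\top\psi_B .$$

Given the blocks, (10) bounds its second moment by $C\tau\prod_B\|\psi_B\|^2$. The expectation of this is at most $C\tau(\tau d)^{\nu(A)-1}$. This completes the proof of (14).

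By Hoeffding's formula [17], $\operatorname{Var}U_j$ is a weighted sum, over $l\in[j]$, of the variances of the first coordinate of $\psi_{[j]}$. The weight is the probability that two random $j$-subsets of $[n]$ share exactly $l$ points, which is at most $Cn^{-l}$. Therefore

$$\operatorname{Var}U_j\le C\sum_{l=1}^j\tau^ld^{l-1}/n^l .$$

Apply Chebyshev's inequality to each $U_j$ with failure probability $\alpha/(4k)$, and combine with (13). Clipping cannot increase the error. ∎

### A.4 Proof of Theorem 2

Let $j$ be the largest integer in $\{0,\dots,k\}$ such that $\sqrt{\eta^ld^{l-1}/n^l}\le\eta^l$ for every $1\le l\le j$. Then $e_j(\eta)=\eta^{j+1}+\sum_{l\le j}r_l$, and either $j=k$ or $\eta^{j+1}=r_{j+1}$. Thus

$$\min_{0\le j\le k}e_j(\eta)\le k\max_{l\le k}r_l+\eta^{k+1}.\tag{15}$$

Each $e_j$ with $j\le k$ is increasing and satisfies

$$e_j(s\eta)\le s^{k+1}e_j(\eta)\qquad(s\ge1).\tag{16}$$

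On $\mathcal P(\eta)$, condition (1) gives $\tau\le C\eta$. By Proposition 1 and (16), the interval $[\hat\theta^{(j)}\pm C(e_j(\eta)+\sqrt{d/N})]$ is valid. For the best $j$, (15) bounds its width as claimed. ∎

### A.5 Proof of Corollary 1

(a) If $n\eta\le d^{1-1/k}$, then $r_k=\eta^k$. If $\eta\le n^{-1/(2k+1)}$, then $r_1\ge\eta^{k+1}$. In either case, $\max_{l\le k}r_l$ dominates $\eta^{k+1}$, and hence every $r_l$ with $l>k$. It also dominates $\sqrt{d/N}$. Apply Theorem 2, and apply Theorem 1 for each $l\le k$.

(b) For $l<k$, we have $d^{l-1}/n^l\to0$, so $r_l\to0$. For $l=k$, we have $\liminf d^{k-1}/n^k\ge1$, so $r_k\to\eta^k$. Also $d/N\to0$. Apply Theorems 1 and 2. ∎

### A.6 Proof of Theorem 3

Write $\eta_0=\mathbb P(Y\ne f(X))$. For any $x\in(0,1]$ with $x\ge\eta_0$, Hölder's inequality with exponent $q=1+\log(e/x)$ gives

$$\tau\le x^{1-1/q}\sup_{\|u\|\le1}\big\|1+|u^\top X|\big\|_{L^{(2k+2)q}}^{2k+2}\le C_1\,x\log^{k+1}(e/x).$$

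This fixes $C_1$ and shows that $\tau\le\bar\tau$ whenever $\eta_0\le\bar\eta$.

The event $\bar\eta<\eta_0$ requires both $n\eta_0>8/\alpha$ and $E<n\eta_0/2$. By Chebyshev's inequality, it has probability at most $\alpha/2$. Proposition 1 holds for all orders simultaneously, so the coverage is at least $1-\alpha$.

For the width, let $\lambda=\log(e/\eta)$ and $s=\max\{1,\bar\eta/\eta\}$. We claim that $\bar\tau\le Cs\lambda^{k+1}\eta$. This is immediate if $\bar\eta\ge\eta$. Otherwise write $\bar\eta=y\eta$ with $y<1$, and use $\log(e/\bar\eta)\le\lambda\log(e/y)$ and $y\log^{k+1}(e/y)\le C$.

By (16),

$$e_{\hat\jmath}(\bar\tau)\le C s^{k+1}\lambda^{(k+1)^2}\min_{j\le k}e_j(\eta).$$

The count $E$ is binomial with mean at most $n\eta$, and $n\eta\ge1$. Hence $\mathbb E\,E^{k+1}\le C(n\eta)^{k+1}$, and so $\mathbb Es^{k+1}\le C$. Taking expectations and applying (15) completes the proof. ∎
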